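# The smallest minimax risk for binomial and multinomial probabilities under a constraint of given volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Braess and Dette (2004) showed that a fixed constraint with interior points does not change the asymptotic minimax risks $d/n$ and $d/(2n)$ for estimating $d+1$ multinomial probabilities under normalized quadratic and entropy loss. We determine how far this statement can be made uniform in the constraint and in the dimension. For both losses, all $n\ge d$ and all $0<\rho\le1$, the smallest minimax risk among the parameter sets of relative volume $\rho$ is
$$\rho^{2/d}\min\Big\{1,\ \frac{d+d^{-1}\log(1/\rho)}{n}\Big\}$$
up to absolute constant factors. If $n/d\to\infty$, no such set has a risk below $(1-o(1))\rho^{2/d}$ times the classical value, and the classical value is an asymptotic lower bound for all of them if and only if $\rho^{1/d}\to1$. If in addition $d\to\infty$, $\limsup\rho^{1/d}<1$ and $d^{-2}\log(1/\rho)\to\tau\le(1-\log2)/4$, the best factor is asymptotically $\mu\rho^{2/d}$, where $\mu\ge1$ solves $\mu-1-\log\mu=4\tau$. For the binomial distribution with $\rho\to0$ and $\log(1/\rho)=o(n)$, exact constants are found for both losses and for the quadratic loss.

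AMS subject classification: 62C20

Keywords and phrases: multinomial distribution, constrained parameter space, entropy loss, normalized quadratic loss, volume bound, random coding

## 1 Introduction

Let $X=(X_0,\dots,X_d)$ have the multinomial distribution
$$P_\theta(X=k)=M_{n,k}(\theta):=n!\prod_{i=0}^d\frac{\theta_i^{k_i}}{k_i!},\qquad k_0+\dots+k_d=n,\tag{1.1}$$
and suppose that $\theta$ is known to belong to a subset $\Theta$ of the probability simplex $\Delta$. The value of this knowledge can be measured by the reduction of the minimax risk.

Without a constraint the minimax risk is $d/n$ for the normalized quadratic loss [Olkin and Sobel (1979)]. For the entropy loss and fixed $d$ it is asymptotically $d/(2n)$ [Braess and Sauer (2004)]. Marchand and MacGibbon (2000) found minimax rules for a binomial probability in a short interval. Braess and Dette (2004, Theorem 4.1(b)) proved that the two asymptotic values persist for every fixed $\Theta$ which contains an open set. More recently, Komaki (2012) obtained the second order entropy risk for a truncated simplex, Mourtada (2025) studied large alphabets and sparse distributions, and Balasundaram and Thangaraj (2026) bounded the quadratic risk when $\theta$ lies near a known guess. In all of this work the set, or at least its shape, is specified in advance.

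The theorem of Braess and Dette does not say how much a constraint can achieve at a given sample size. In this paper we prescribe only the fraction $\rho$ of the simplex which $\Theta$ occupies, and we ask for the smallest possible minimax risk. To our knowledge this extremal problem has not been studied. For the normalized quadratic and the entropy loss we prove the following.

- Theorem 4.1 is a finite sample lower bound for arbitrary Borel sets. If $n/d\to\infty$, the ratio of the constrained risk to the classical value is at least $(1-o(1))\rho^{2/d}$.
- Theorem 4.2 gives the smallest risk, up to absolute constant factors, for all $n\ge d$ and all $\rho$.
- Theorem 4.3 concerns $d\to\infty$, $n/d\to\infty$ and $\limsup\rho^{1/d}<1$. The factor $\rho^{2/d}$ is then exact if $\log(1/\rho)=o(d^2)$. It ceases to be exact when $\log(1/\rho)\sim\tau d^2$ with $\tau>0$, and we find the new constant for $\tau\le(1-\log 2)/4$.
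- Corollary 4.4 shows that, if $n/d\to\infty$, the lower bounds of Braess and Dette hold uniformly over the sets of volume $\rho$ precisely when $\rho^{1/d}\to1$.

The sets which attain the bounds depend on $n$ and in general consist of many small pieces.

Several ideas are borrowed. The proof of Theorem 4.1 follows the mutual information method with a Shannon lower bound; see Xu and Raginsky (2017), and Ma and Wu (2015) for other volume bounds. The work here lies in keeping the exact constant uniformly in $\Theta$ and $d$, including near the boundary of $\Delta$, where the normal approximation fails. Our constructions adapt the binning idea of Wyner and Ziv (1976). The function $\mu-1-\log\mu$ and the critical value $\mu=2$ come from Poltyrev's (1994) error exponent for the Gaussian channel, and Appendix B adapts his sphere packing and random coding arguments; see also Ingber, Zamir and Feder (2013).

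Section 2 collects notation and known inequalities. The binomial case, where the mechanism is easiest to see, is treated in Section 3, and the multinomial case in Section 4. Auxiliary results and the proof of Theorem 4.3 are given in two appendices.

## 2 Notation and known facts

On $\Delta=\{\theta\in[0,1]^{d+1}:\sum\theta_i=1\}$ we write $d\theta$ and $\mathrm{vol}$ for Lebesgue measure in the coordinates $\theta_1,\dots,\theta_d$. The relative volume is $\lambda=d!\,\mathrm{vol}$. The set $\Delta_\eta=\{\theta\in\Delta:\min_i\theta_i\ge\eta/(d+1)\}$ has $\lambda(\Delta_\eta)=(1-\eta)^d$. Put
$$K(p,q)=\sum_ip_i\log\frac{p_i}{q_i},\qquad H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2 .$$
The *normalized quadratic loss* and the *entropy loss* are
$$L_{sq}(u,\theta)=\sum_i\frac{(u_i-\theta_i)^2}{\theta_i},\qquad L_{KL}(u,\theta)=K(\theta,u).$$
Unless stated otherwise, $L$ denotes either $L_{sq}$ or $2L_{KL}$, so that the classical value of the risk is $d/n$ in both cases. An estimator $\delta$ takes values in $\Delta$ and has risk $R(\delta,\theta)=E_\theta L(\delta(X),\theta)$. We study
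$$r_n(\Theta)=\inf_\delta\sup_{\theta\in\Theta}R(\delta,\theta),\qquad r_n^*(\rho)=\inf\{r_n(\Theta):\Theta\text{ Borel},\ \lambda(\Theta)\ge\rho\}.$$
The following abbreviations are used throughout:
$$b=\frac1d\log\frac1\rho,\qquad \omega=\frac dn\log\frac{en}d,\qquad \bar X=\frac Xn,\qquad Z_0=nK(\bar X,\theta),$$
$$w(\theta)=\prod_i\theta_i^{1/2},\qquad v(\theta)=\prod_i\Big(\theta_i+\frac1n\Big)^{1/2},\qquad B(x)=\sum_i\frac1{1+x_i}.$$
The letters $c,C$ denote positive constants which may change from line to line.

With $\|\cdot\|$ the Euclidean norm, we have the standard inequalities
$$H^2\le L,\qquad \max\{H^2(p,q),\tfrac12\|p-q\|^2\}\le K(p,q)\le\sum_i\frac{(p_i-q_i)^2}{q_i}.\tag{2.1}$$
The rule $\bar X$ for $L_{sq}$ and the rule $(X_i+1)/(n+d+1)$ for $L_{KL}$ show that
$$r_n(\Delta)\le 2d/n.\tag{2.2}$$
In the second case this follows from Jensen's inequality and $E_\theta(1+X_i)^{-1}\le1/((n+1)\theta_i)$. Agrawal (2020, Theorem I.3) proved for all $n,d,\theta$ that
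$$E_\theta e^{tZ_0}\le(1-t)^{-d},\qquad 0\le t<1.\tag{2.3}$$

For $g(x)=\log\Gamma(x+1)-x\log x+x$ we have Stirling's bounds and an exact formula for (1.1):
$$\tfrac12\log(2\pi x)\le g(x)\le\tfrac12\log(2\pi(x+1)),\qquad \log M_{n,k}(\theta)=-nK(k/n,\theta)+g(n)-\sum_ig(k_i).\tag{2.4}$$

Finally, let $\alpha=\sum_k\min\{M_{n,k}(\theta),M_{n,k}(\theta')\}$ and $h=H(\theta,\theta')$, so that $1-\alpha$ is the total variation distance. Le Cam's inequalities [see Tsybakov (2009, Chapter 2)] give
$$\alpha\ge\tfrac12(1-h^2/2)^{2n},\qquad 1-\alpha\le\sqrt n\,h,\tag{2.5}$$
and for every nonnegative loss
$$R(\delta,\theta)+R(\delta,\theta')\ge\alpha\,\inf_u\{L(u,\theta)+L(u,\theta')\}.\tag{2.6}$$

## 3 Constraints of given length for a binomial probability

In this section $d=1$, the simplex is identified with $[0,1]$, and the quadratic loss $L_{qu}(u,\theta)=(u-\theta)^2$ is also considered. The risks for $L_{qu},L_{sq},L_{KL}$ are denoted by $R_{qu},R_{sq},R_{KL}$.

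**Theorem 3.1** *Let $n\to\infty$, $\rho\to0$ and $\log(1/\rho)=o(n)$. Then*
$$\begin{aligned}
\inf_{\lambda(\Theta)\ge\rho}\inf_\delta\sup_{\theta\in\Theta}R_{qu}(\delta,\theta)&=\frac{4\rho^2\log(1/\rho)}{\pi^2n}(1+o(1)),\\
\inf_{\lambda(\Theta)\ge\rho}\inf_\delta\sup_{\theta\in\Theta}R_{sq}(\delta,\theta)&=\frac{4\rho^2\log(1/\rho)}{n}(1+o(1)),\\
\inf_{\lambda(\Theta)\ge\rho}\inf_\delta\sup_{\theta\in\Theta}R_{KL}(\delta,\theta)&=\frac{2\rho^2\log(1/\rho)}{n}(1+o(1)).
\end{aligned}$$

*Proof.* Let $L$ be one of $L_{qu},L_{sq},2L_{KL}$. Put $\sigma(\theta)=1$ in the first case and $\sigma(\theta)=\sqrt{\theta(1-\theta)}$ in the others. Then $L(u,\theta)\ge(u-\theta)^2$. Moreover, $L(u,\theta)\sim(u-\theta)^2/\sigma(\theta)^2$ as $u-\theta\to0$, uniformly on compact subsets of $(0,1)$.

In the scale $y(\theta)=2\arcsin\sqrt\theta$ we have $2H\le|y-y'|\le\pi H$. The integral $I=\int_0^\pi\sigma\,dy$ equals $\pi$ in the first case and $1$ in the others. We have to show that $r_n^*(\rho)\sim4\rho^2b/(I^2n)$. Fix small $\gamma,\eta>0$, and let $I_\eta$ be the part of $I$ which corresponds to $\eta\le\theta\le1-\eta$.

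*Upper bound.* Let $D=4(1+\gamma)\sqrt{b/n}$, and let $u_j$ be the points of $[\eta,1-\eta]$ with $y(u_j)\in D\mathbb Z$. Take for $\Theta$ the union of the intervals $|\theta-u_j|\le a\sigma(u_j)$, with $a$ chosen so that their lengths add up to $\rho$. Then $a\sim\rho D/(2I_\eta)=o(D)$, and the intervals are disjoint. Let $\delta(X)$ be the point $u_j$ nearest to $\bar X$ in the scale $y$.

Let $\theta$ lie in the $j$-th interval. If $\delta=u_j$, the loss is at most $a^2(1+o(1))$. Otherwise $|y(\bar X)-y(\theta)|\ge(1-o(1))D/2$, and the loss is at most $C|y(\bar X)-y(\theta)|^2\le CZ_0/n$.

The function $K(x,\theta)$ increases as $x$ moves away from $\theta$, and $K(x,\theta)\sim(y(x)-y(\theta))^2/2$ as $x\to\theta$. Hence $\delta\ne u_j$ implies $Z_0\ge z$, where $z\sim2(1+\gamma)^2b$. Chernoff's bound $P_\theta(Z_0\ge x)\le2e^{-x}$ gives
$$E_\theta[Z_0;Z_0\ge z]\le2(z+1)e^{-z}=o(\rho^2).$$
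The maximal risk is therefore at most $(1+o(1))\,4(1+\gamma)^2\rho^2b/(I_\eta^2n)$. Now let $\gamma,\eta\to0$.

*Lower bound.* Suppose that, along a subsequence, $\lambda(\Theta)\ge\rho$ and $R(\delta,\cdot)\le r:=c_0\rho^2b/n$ on $\Theta$, with $c_0$ fixed. Remove from $\Theta$ the points within $\rho^{3/2}$ of $0$ or $1$. This costs length $o(\rho)$. For the remaining $\theta$ we have $H^2(u,\theta)\le2\rho^{-3/2}(u-\theta)^2$, so Lemma A.1 applies with $\varepsilon=\rho^{1/3}$. It splits $\Theta$ into clusters, with $nH^2\to0$ inside a cluster and $H^2\ge b/(6n)$ between different clusters.

Inside a cluster $\alpha\to1$ by (2.5), and (2.6) shows that every cluster has diameter at most $3\sqrt r$. At most $C(1+\sqrt{\eta n/b})$ clusters are not contained in $[\eta,1-\eta]$, where $C$ is absolute. Their total length is at most $C\rho\sqrt{c_0}(\sqrt\eta+o(1))$.

Choose a point $\theta^j$ in each of the other clusters. The infimum in (2.6) is attained between $\theta$ and $\theta'$. Hence the $j$-th cluster has diameter at most $(2+o(1))\sigma(\theta^j)\sqrt r$.

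We claim that the numbers $y(\theta^j)$ are at least $D'=4(1-\gamma)\sqrt{b/n}$ apart. Suppose that two of the points, $\theta$ and $\theta'$, are closer. Then $b/6\le nh^2\le4(1-\gamma)^2b$. Regard them as probability vectors, let $q$ be the probability vector proportional to $(\sqrt{\theta_i\theta_i'})_i$, and put $\Lambda=\sum_iX_i\log(\theta_i/\theta_i')$. Then
$$\alpha=(1-h^2/2)^nE_qe^{-|\Lambda|/2}\ge(1-h^2/2)^n\exp(-E_q|\Lambda|/2).$$
Since $\sqrt{\theta_i\theta'_i}\log(\theta_i/\theta'_i)=\theta_i-\theta'_i+O(h^3)$, the variable $\Lambda$ has mean $O(nh^3)$ and variance $O(nh^2)$ under $q$. Thus $E_q|\Lambda|=o(b)$ and $\alpha\ge\rho^{2(1-\gamma)^2+o(1)}$. Now (2.6) gives $r\ge c\alpha b/n$, which contradicts the definition of $r$.

The claim implies $\sum_j\sigma(\theta^j)\le(I+o(1))/D'$. Adding the lengths of all clusters, dividing by $\rho$ and passing to the limit, we obtain
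$$1\le\sqrt{c_0}\Big(\frac I{2(1-\gamma)}+C\sqrt\eta\Big).$$
As $\gamma,\eta\to0$ this gives $c_0\ge4/I^2$. □

**Remark 3.2** In the construction the data determine the leading digits of $\theta$, and the constraint supplies the following ones. The factor $\log(1/\rho)$ is the price for making a wrong choice of interval sufficiently rare. A similar loss at high rates is known for nested lattice quantizers; see Liu, Cheng, Liveris and Xiong (2006).

## 4 Constraints of given volume for multinomial probabilities

From now on $L$ is again $L_{sq}$ or $2L_{KL}$. The first result needs no assumption on the shape of $\Theta$.

**Theorem 4.1** *There is an absolute constant $C$ such that, for all $n\ge d\ge1$ and every Borel set $\Theta\subset\Delta$ of positive volume,*
$$r_n(\Theta)\ge\frac dn\,\lambda(\Theta)^{2/d}\exp\Big(-C\,\frac dn\log\frac{en}d\Big).$$

*Proof.* Let $R(\delta,\cdot)\le r$ on $\Theta$. We may assume that $0<r\le d/n$. Let $\theta$ be uniformly distributed on $\Theta$, and write $\mathrm{Ent}$ for discrete and for differential entropy. The two expressions for the mutual information of $\theta$ and $X$ give
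$$\mathrm{Ent}(\theta|X)=\log(\lambda(\Theta)/d!)-\mathrm{Ent}(X)+\mathrm{Ent}(X|\theta).$$
We insert both parts of Lemma A.3 and use $\binom{n+d}d\le n^de^{d\omega}/d!$. For every $A\ge4$ this yields
$$\mathrm{Ent}(\theta|X)\ge\log\lambda(\Theta)+\frac d2\log\frac{2\pi e}n+E\log v(\theta)+(A-4)EB(X)-7e^Ad\omega .$$

On the other hand, the entropy of a density is at most $E\psi+\log\int e^{-\psi}$ for any function $\psi$. Apply this to the posterior density, with $\psi=\frac s2L(\delta(X),\cdot)+\log v$ and $s=d/r\ge n$. By Lemma A.2(a),
$$\mathrm{Ent}(\theta|X)\le\frac d2+E\log v(\theta)+\frac d2\log\frac{2\pi r}d+\frac1{8n}.$$
The terms $E\log v(\theta)$ cancel, and we arrive at
$$\log\frac{nr}d\ge\frac2d\log\lambda(\Theta)+\frac{2(A-4)}d\,EB(X)-16e^A\omega .\tag{4.1}$$
The choice $A=4$ proves the theorem. □

Theorem 3.1 shows that this bound does not always have the right order. The correct order is as follows.

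**Theorem 4.2** *There are absolute constants $c,C>0$ such that, for all $n\ge d\ge1$ and $0<\rho\le1$, with $b=d^{-1}\log(1/\rho)$,*
$$c\,\rho^{2/d}\min\Big\{1,\frac{d+b}n\Big\}\le r_n^*(\rho)\le C\rho^{2/d}\min\Big\{1,\frac{d+b}n\Big\}.$$

*Proof. Lower bound.* Since $\omega\le1$, Theorem 4.1 settles the case $b\le10d$. Let $b>10d$, $\lambda(\Theta)\ge\rho$ and $R(\delta,\cdot)\le r$ on $\Theta$. We may assume that $r\le\rho^{2/d}b/n$, so that $nr\le be^{-2b}\le e^{-b}<10^{-3}$. By Lemma A.1 with $\varepsilon=nr$, the set $\Theta$ consists of clusters of $H$-diameter at most $\sqrt{32r}$, at mutual distance at least $h=\min\{1,b/(2n)\}^{1/2}$.

The map $\theta\mapsto(\sqrt{\theta_i})_i$ turns $H$ into the Euclidean distance on the unit sphere. A cap of radius $t\le1$ has normalized surface measure between $(ct)^d$ and $(Ct)^d$. Hence there are at most $(C/h)^d$ clusters, each of surface measure at most $(C\sqrt r)^d$. In terms of $\theta$ the surface measure has the density
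$$2^{-d-1}\pi^{-(d+1)/2}\,\Gamma\big(\tfrac{d+1}2\big)\big/w(\theta).$$
This is at least $c^dd!$, because $w\le(d+1)^{-(d+1)/2}$. Therefore $\rho\le(C\sqrt r/h)^d$, which is the required bound.

*Upper bound.* Put $t=6\rho^{1/d}$. If $t>1/10$, the assertion follows from (2.2). Let $t\le1/10$ and
$$Q=\{\theta\in\Delta:\tfrac12\le(d+1)\theta_i\le\tfrac32\text{ for all }i\}.$$
If $\theta_1,\dots,\theta_d$ are drawn independently and uniformly from the permitted interval, their sum has a symmetric unimodal density. Hence $\theta_0$ falls in that interval with probability at least $1/d$, and $\lambda(Q)\ge d!/(d(d+1)^d)\ge6^{-d}$.

In the norm $|x|=\sqrt{d+1}\,\|x\|$ the diameter of $Q$ is at most $1$, and for $u,\theta\in Q$
$$\tfrac16|u-\theta|^2\le H^2(u,\theta)\le|u-\theta|^2,\qquad L(u,\theta)\le4|u-\theta|^2 .$$
Let $h^2=800(d+b)/n$. Choose a maximal set of points $u_j\in Q$ with mutual distances greater than $h$, and let $V_j$ be their Voronoi cells in $Q$. Define
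$$\Theta=\bigcup_j\big(u_j+t(V_j-u_j)\big).$$
The cells are convex, so $\lambda(\Theta)=t^d\lambda(Q)\ge\rho$. Let $\delta(X)$ be a point $u_j$ which minimizes $H(\bar X,u_j)$.

Let $\theta$ belong to the $j$-th piece. If $\delta=u_j$, the loss is at most $4t^2\min\{1,h^2\}$. Otherwise, since $H(u_j,\theta)\le h/10$,
$$h/\sqrt6\le H(\delta,u_j)\le2H(\bar X,\theta)+h/5 .$$
Then $H(\bar X,\theta)\ge h/10$ and $H(\delta,\theta)\le3H(\bar X,\theta)$. By (2.1) it follows that $Z_0\ge z:=8(d+b)$ and $L(\delta,\theta)\le216Z_0/n$. From (2.3),
$$E_\theta[Z_0;Z_0\ge z]\le4e^{-z/4}E_\theta e^{Z_0/2}\le4\rho^{2/d}.$$
Thus $R(\delta,\theta)\le4t^2\min\{1,h^2\}+864\rho^{2/d}/n$, and the proof is complete. □

In growing dimension the constant can be identified as well. For $\tau\ge0$ let $\mu(\tau)\ge1$ be the solution of $\mu-1-\log\mu=4\tau$.

**Theorem 4.3** *Assume that $d\to\infty$, $n/d\to\infty$, $\limsup\rho^{1/d}<1$ and $d^{-2}\log(1/\rho)\to\tau\in[0,\infty)$. Then*
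$$r_n^*(\rho)\ge\mu(\tau)\,\frac dn\,\rho^{2/d}(1+o(1)).$$
*If moreover $\tau\le(1-\log2)/4$, that is $\mu(\tau)\le2$, then*
$$r_n^*(\rho)=\mu(\tau)\,\frac dn\,\rho^{2/d}(1+o(1)).$$

The proof is given in Appendix B. We can now describe exactly when the lower bounds of Braess and Dette are uniform.

**Corollary 4.4** *Let $d=d_n$ satisfy $n/d\to\infty$, and let $\rho=\rho_n\in(0,1]$. Then $\liminf\,(n/d)\,r_n^*(\rho)\ge1$ if and only if $\rho^{1/d}\to1$.*

*Proof.* Sufficiency follows from Theorem 4.1. For necessity, by monotonicity and passage to a subsequence, we may assume that $\rho=q^d$ with a fixed $q<1$, and that either $d\to\infty$ or $d$ is constant. In the first case $(n/d)r_n^*(\rho)\to q^2<1$ by Theorem 4.3.

Let $d$ be constant. Choose a Fejér kernel $F$, normalized to have mean $1$, such that $F\le1/2$ on a fraction $\rho'>\rho$ of its period. Choose $\eta>0$ with $\rho'\lambda(\Delta_\eta)>\rho$. Put
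$$T(\theta)=2\sqrt n\arcsin\sqrt{\theta_0},\qquad\Theta=\{\theta\in\Delta_\eta:F(T(\theta))\le1/2\}.$$
By the Riemann–Lebesgue lemma, $\lambda(\Theta)\to\rho'\lambda(\Delta_\eta)>\rho$.

Let $\xi$ be standard normal. Since $F-1$ has no constant term, there is a trigonometric polynomial $f$ with $E\,\xi f(x+\xi)=Ef'(x+\xi)=F(x)-1$. Let $e_0=(1,0,\dots,0)$ and $V(\theta)=\sqrt{\theta_0/(1-\theta_0)}\,(e_0-\theta)$. For a fixed $\varepsilon>0$ define
$$\delta(X)=\bar X+\varepsilon n^{-1/2}f(T(\bar X))V(\bar X)$$
if $\bar X\in\Delta_{\eta/2}$, and let $\delta(X)$ be the centre of $\Delta$ otherwise. For large $n$ all values lie in $\Delta_{\eta/4}$.

Uniformly on $\Delta_\eta$, the variable $Y=\sqrt n(\bar X_0-\theta_0)/\sqrt{\theta_0(1-\theta_0)}$ is asymptotically standard normal, and $T(\bar X)=T(\theta)+Y+o_P(1)$. We also have $\sum_iV_i^2/\theta_i=1$ and $\sqrt n\sum_i(\bar X_i-\theta_i)V_i/\theta_i=Y$. Hence
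$$nL(\delta,\theta)=nL_{sq}(\bar X,\theta)+2\varepsilon Yf(T(\theta)+Y)+\varepsilon^2f(T(\theta)+Y)^2+o_P(1).$$
All terms are dominated by the uniformly integrable variables $C(1+n\|\bar X-\theta\|^2)$. Consequently, uniformly on $\Theta$,
$$nR(\delta,\theta)\le d-\varepsilon+\varepsilon^2\max f^2+o(1).$$
For small $\varepsilon$ the limit of the right side is less than $d$. □

**Remark 4.5** The factor $\rho^{2/d}$ has a simple interpretation. The sample confines $\theta$ to an ellipsoid. The constraint retains on average a fraction $\rho$ of it, which at best shortens all axes by the factor $\rho^{1/d}$. When $d$ is large and $\tau=0$, pieces of this ideal shape can be placed so that the sample identifies the correct one. When $\tau>0$, the risk is so small that wrong identifications must have probability about $e^{-2\tau d}$ or less. The pieces then have to be moved apart by the factor $\sqrt{\mu(\tau)}$.

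**Remark 4.6** For a fixed set with interior points and $n\to\infty$, the theorem of Braess and Dette is more precise than Theorem 4.1. Corollary 4.4 shows that its conclusion is not uniform even among the sets which fill 99 per cent of a fixed simplex. For $\tau>(1-\log2)/4$ we do not know the exact constant. There we have only the lower bound of Theorem 4.3 and the order given by Theorem 4.2.

## A Appendix: Auxiliary results

### A.1 Sets with a small minimax risk

**Lemma A.1** *Suppose that $E_\theta H^2(\delta(X),\theta)\le\varepsilon/n$ for all $\theta\in\Theta$, where $0<\varepsilon\le10^{-3}$. Then $\Theta$ is a finite disjoint union of relatively closed clusters. Two points of the same cluster satisfy $nH^2\le32\varepsilon$. Two points of different clusters satisfy $nH^2>1$ and $H^2\ge\min\{1,\log(1/\varepsilon)/(2n)\}$.*

*Proof.* Let $\theta,\theta'\in\Theta$ with $h=H(\theta,\theta')\le1$, and put $x=nh^2$. We have $H^2(u,\theta)+H^2(u,\theta')\ge h^2/2$ and $1-h^2/2\ge2^{-h^2}$. Hence (2.5) and (2.6) give $x4^{-x}\le8\varepsilon$.

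If $x\le1$, then $x\le32\varepsilon$. If $x>1$, then $x\ge\log(1/(8\varepsilon))/\log4\ge\frac12\log(1/\varepsilon)$. As $128\varepsilon<1$, the relation $nH^2\le1$ is transitive on $\Theta$. Its classes are the clusters, and their number is finite by compactness of $\Delta$. □

### A.2 Integrals over the simplex

**Lemma A.2** *Let $u\in\Delta$.*

*(a) For $s\ge n$,*
$$\int_\Delta e^{-sL(u,\theta)/2}\frac{d\theta}{v(\theta)}\le\Big(\frac{2\pi}s\Big)^{d/2}e^{1/(8s)}.$$

*(b) For $z>0$,*
$$\int_{\{\theta:\ nK(u,\theta)\le z\}}\frac{d\theta}{w(\theta)}\le\sqrt2\,\Big(\frac{4\pi ez}{dn}\Big)^{d/2}.$$

*Proof.* (a) First let $L=L_{sq}$. For $a\ge0$ the function
$$p_a(t)=\Big(\frac s{2\pi t}\Big)^{1/2}\exp\Big(-\frac{s(t-a)^2}{2t}\Big),\qquad t>0,$$
is a probability density with Laplace transform $(1+2x/s)^{-1/2}\exp\{sa(1-\sqrt{1+2x/s})\}$. Therefore $p_{u_0}*\dots*p_{u_d}$ agrees almost everywhere with the convolution of $p_1$ and $d$ copies of $p_0$. Since $(t-1)^2/t\ge\log^2t$, it is almost everywhere at most
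$$\sup p_1\le(s/2\pi)^{1/2}e^{1/(8s)}.$$
Its value at $t$ is $t^d\int_\Delta\prod_ip_{u_i}(t\theta_i)\,d\theta$, so by Fatou's lemma the bound also holds at $t=1$. This is the assertion with $w\le v$ in place of $v$.

Now let $L=2L_{KL}$. We may assume that all $u_i>0$. Hara and Hino (2010, Theorem 1.2) proved the neo-classical inequality
$$\beta\sum_{j=0}^m\binom{\beta m}{\beta j}x^{\beta j}y^{\beta(m-j)}\le(x+y)^{\beta m},\qquad0<\beta\le1,\ m\in\mathbb N,\ x,y\ge0,$$
where the binomial coefficients are defined by the gamma function. Put $f_x(t)=x^t/\Gamma(t+1)$. Taking $\beta=t/m$ and $m\to\infty$ gives $(f_x*f_y)(t)\le f_{x+y}(t)$. By iteration,
$$s^d\int_\Delta\Gamma(s+1)\prod_if_{u_i}(s\theta_i)\,d\theta\le1 .$$
The integrand equals $\exp\{-sK(\theta,u)+g(s)-\sum_ig(s\theta_i)\}$. By (2.4) and $s\ge n$, it is at least $(2\pi s)^{-d/2}e^{-sK(\theta,u)}/v(\theta)$. This proves (a).

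(b) The inequality $(\log\Gamma)'(x+\frac12)>\log x$ shows that $\Gamma(x+\frac12)(e/x)^x$ increases from $\sqrt\pi$ to $\sqrt{2\pi}$. It also gives $\Gamma(s+\frac{d+1}2)\ge s^{d/2}\Gamma(s+\frac12)$. Hence Dirichlet's integral yields, for every $s>0$,
$$\int_\Delta e^{-sK(u,\theta)}\frac{d\theta}{w(\theta)}=\frac{\prod_i\Gamma(su_i+\frac12)u_i^{-su_i}}{\Gamma(s+\frac{d+1}2)}\le\sqrt2\Big(\frac{2\pi}s\Big)^{d/2}.$$
Apply Markov's inequality with $s=dn/(2z)$. □

### A.3 Two entropy bounds

**Lemma A.3** *Let $n\ge d$.*

*(a) If $X$ has the law (1.1) with $\theta$ in the interior of $\Delta$, then*
$$\mathrm{Ent}(X)\ge\frac d2\log(2\pi en)+\log v(\theta)-4E_\theta B(X).$$

*(b) For an arbitrary law on the sample space and every $A>0$,*
$$\mathrm{Ent}(X)+A\,EB(X)\le\log\binom{n+d}d+6e^Ad\omega .$$

*Proof.* (a) Put $m_i=n\theta_i$ and $\beta_i=E(1+X_i)^{-1}$. Then $1/(1+m_i)\le\beta_i\le\min\{1,1/m_i\}$. By (2.4),
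$$\mathrm{Ent}(X)=EZ_0+\sum_iEg(X_i)-g(n).$$

We have $Z_0=\sum_im_i\varphi(X_i/m_i)$, where
$$\varphi(x)=x\log x-x+1\ge\max\{0,\ \tfrac12(x-1)^2-\tfrac16(x-1)^3\}.$$
The second and third central moments of $X_i$ give
$$m_iE\varphi(X_i/m_i)\ge\frac{1-\theta_i}2-\min\Big\{\frac12,\frac1{6m_i}\Big\}\ge\frac{1-\theta_i}2-\beta_i .$$
Thus $EZ_0\ge d/2-\sum_i\beta_i$.

Next, $g(j)\ge\frac12\log(2\pi(1+j))-1/(1+j)$ for all integers $j\ge0$, and
$$E\log(1+X_i)\ge-\log\beta_i\ge\log(1+m_i)-\frac2{1+m_i}.$$
Hence $Eg(X_i)\ge\frac12\log(2\pi(1+m_i))-2\beta_i$. Finally, $g(n)\le\frac12\log(2\pi n)+\beta_0$. Adding the three estimates proves (a).

(b) The left side is at most $\log\sum_ke^{AB(k)}$. With $J=\lfloor n/(d+1)\rfloor$ we have
$$e^{AB(k)}\le e^{A(d+1)/(1+J)}\prod_i\Big(1+\frac{e^A\mathbf 1\{k_i<J\}}{1+k_i}\Big).$$
Expand the product and average over the $\binom{n+d}d$ points $k$. The term containing all $d+1$ indicators vanishes. For $l\le d$, the fraction of points with $l$ prescribed coordinates is at most $\binom{n+d-l}{d-l}\big/\binom{n+d}d\le(d/n)^l$. Since $\sum_{j<J}(1+j)^{-1}\le\log(en/d)$, the average is at most
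$$e^{A(d+1)^2/n}(1+e^A\omega)^{d+1}\le\exp(6e^Ad\omega).\qquad\square$$

### A.4 Two estimates in growing dimension

**Lemma A.4** *Let $d\to\infty$ and $m\to\infty$. The following bounds are uniform in $\theta$.*

*(a) If $N\theta_i\ge m$ for all $i$, then the set*
$$\mathcal E_N(\theta)=\{u\in\Delta:\ L_{sq}(u,\theta)\le d/N,\ \ |u_i-\theta_i|\le m^{-1/4}\theta_i\text{ for all }i\}$$
*has volume at least $e^{-o(d)}(2\pi e/N)^{d/2}w(\theta)$.*

*(b) If $n\theta_i\ge m$ for all $i$, then $\log E_\theta e^{tZ_0}\le-\frac d2\log(1-t)+o(d)$, uniformly for $t$ in compact subsets of $[0,1)$.*

*Proof.* (a) Fix $\gamma\in(0,1)$ and put $N'=(1+\gamma)N$. Let $U$ be normal with mean $\theta$ and covariance matrix $(\mathrm{diag}\,\theta-\theta\theta^T)/N'$. The vector $(U_1,\dots,U_d)$ has the density
$$(N'/2\pi)^{d/2}w(\theta)^{-1}\exp\{-N'L_{sq}(u,\theta)/2\},$$
and $N'L_{sq}(U,\theta)$ has the $\chi^2_d$ distribution.

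Šidák's (1967) inequality states that $P(|G_i|\le a_i\text{ for all }i)\ge\prod_iP(|G_i|\le a_i)$ for a centred normal vector $G$. Hence $U$ satisfies all coordinate restrictions with probability at least $P(|\xi|\le m^{1/4})^{d+1}=e^{-o(d)}$, where $\xi$ is standard normal. Moreover, $P(|\chi_d^2-d|>\gamma d)\le2e^{-cd}$.

Thus, with probability $e^{-o(d)}$, the vector $U$ lies in the part of $\mathcal E_N(\theta)$ where its density is at most $(N'/2\pi)^{d/2}w(\theta)^{-1}e^{-(1-\gamma)d/2}$. The assertion follows as $\gamma\to0$.

(b) Let $X^{(l)}$ denote the counts in the first $l$ of a sequence of trials. By exchangeability and convexity, $E\exp\{tnK(X^{(l)}/l,\theta)\}$ is nonincreasing in $l$. Now let $l$ be an independent Poisson variable with mean $n$. The counts $Y_i$ are then independent Poisson variables with means $m_i=n\theta_i$, and
$$lK(Y/l,\theta)\le\sum_im_i\varphi(Y_i/m_i),$$
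with $\varphi$ as in the preceding proof. For $0<t<t'<1$, the event $nt/t'\le l\le n$ eventually has probability at least $1/3$. Hence
$$E_\theta e^{tZ_0}\le3\prod_iE\exp\{t'm_i\varphi(Y_i/m_i)\}.$$
As $m_i\to\infty$, the variable $m_i\varphi(Y_i/m_i)$ converges in law to $\chi_1^2/2$. By Chernoff's bound it exceeds $x$ with probability at most $2e^{-x}$. Each factor therefore tends to $(1-t')^{-1/2}$. Let $t'\downarrow t$. Uniformity in $t$ follows from monotonicity. □

## B Appendix: Proof of Theorem 4.3

Note that $\rho^{2/d}=e^{-2\tau d+o(d)}$.

### B.1 The lower bound

For $\tau=0$ the bound is contained in Theorem 4.1. Let $\tau>0$ and $1<\mu_1<\mu_2<\mu(\tau)$. Suppose that, along a subsequence, $\lambda(\Theta)\ge\rho$ and
$$R(\delta,\cdot)\le r:=\mu_1\frac dn\rho^{2/d}\quad\text{on }\Theta.$$
Put $\varepsilon=nr=e^{-2\tau d+o(d)}$. We derive a contradiction in four steps.

(1) *Few coordinates are small.* From (4.1) we get $\limsup EB(X)/d\le\log\mu_1/(2(A-4))$ for every $A>4$. Thus $EB(X)=o(d)$ under the uniform prior on $\Theta$. By Jensen's inequality, $B(n\theta)\le E_\theta B(X)$. By Markov's inequality we may therefore replace $\Theta$ with a subset of the interior of $\Delta$ such that $\lambda(\Theta)\ge\rho/2$ and
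$$B(n\theta)\le\beta^3d\quad\text{on }\Theta,\qquad\text{where }\beta\to0.\tag{B.1}$$
Let $C_j$ be the clusters of this set given by Lemma A.1, and choose $\theta^j\in C_j$. All estimates below are uniform in $j$.

(2) *Each cluster is small.* For $\theta\in C_j$, the event $L(\delta(X),\theta)\le(1+1/d)r$ has $P_\theta$-probability at least $1/(d+1)$. By (2.5), its probability under $P_{\theta^j}$ is at least $1/(d+1)-\sqrt{32\varepsilon}\ge1/(2d)$.

Integrate this inequality over $C_j$ with respect to $d\theta/v(\theta)$. Fubini's theorem and Lemma A.2(a) with $s=d/r$ give
$$\int_{C_j}\frac{d\theta}{v(\theta)}\le2d\,e^{(d+1)/2}\Big(\frac{2\pi r}d\Big)^{d/2}e^{1/8}.$$
On $C_j$ we have $|(\theta_i+1/n)^{1/2}-(\theta_i^j+1/n)^{1/2}|\le\sqrt{32\varepsilon/n}$, and so $v(\theta)\le(1+\sqrt{32\varepsilon})^{d+1}v(\theta^j)$. Consequently,
$$\mathrm{vol}(C_j)\le e^{o(d)}\,v(\theta^j)\,(2\pi er/d)^{d/2}.\tag{B.2}$$

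(3) *Each cluster needs many sample points.* The sets $S_j=\{k:4nH^2(\delta(k),\theta^j)\le1\}$ are disjoint by Lemma A.1, and $P_{\theta^j}(X\notin S_j)\le4\varepsilon$. We claim that
$$\#S_j\ge e^{-o(d)}\,v(\theta^j)\,(2\pi e\mu_2n)^{d/2}.\tag{B.3}$$

Write $\theta=\theta^j$ and $J=\{i:n\theta_i<1/\beta\}$. By (B.1), $\#J\le2\beta^2d$ and $\sum_{i\in J}n\theta_i\le2\beta d$. The event $\sum_{i\in J}X_i\le4\beta d$ thus has probability at least $1/2$. Hence there is a value of $(X_i)_{i\in J}$, with sum at most $4\beta d$, given which $X\notin S_j$ has probability at most $8\varepsilon$.

Conditionally on this value, the other counts are multinomial with parameters $n',d',\theta'$. Here $n'\sim n$, $d'\sim d$, and $n'\theta_i'\sim1+n\theta_i$ uniformly for $i\notin J$. Moreover,
$$n^{d/2}v(\theta)=n^{-1/2}\prod_i(1+n\theta_i)^{1/2}=e^{o(d)}\,n'^{\,d'/2}w(\theta').$$
We may therefore drop the primes. It suffices to prove (B.3), with $w$ in place of $v$, when $\min_in\theta_i\to\infty$ and $P_\theta(X\notin S_j)\le8\varepsilon$.

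Round $u\in\Delta$ to a sample point $k$ by the rule
$$k_1+\dots+k_l=\lfloor n(u_1+\dots+u_l)\rfloor,\qquad1\le l\le d.$$
Then $|k_i-nu_i|<1$ for all $i$, and the preimage of each $k$ has volume at most $n^{-d}$. Let $T$ be the image of $\mathcal E_{n/\mu_2}(\theta)$. By Lemma A.4(a),
$$\#T\ge e^{-o(d)}(2\pi e\mu_2n)^{d/2}w(\theta).$$
For $k\in T$ we have $k_i\sim n\theta_i$ uniformly in $i$, and
$$\sqrt{nL_{sq}(k/n,\theta)}\le\sqrt{\mu_2d}+\Big(\sum_i\frac1{n\theta_i}\Big)^{1/2}.$$
Hence $nK(k/n,\theta)\le\mu_2d/2+o(d)$, and (2.4) gives
$$M_{n,k}(\theta)\ge e^{-\mu_2d/2-o(d)}(2\pi n)^{-d/2}/w(\theta).$$
Any set which contains half of the points of $T$ thus has probability at least $\exp\{-\frac d2(\mu_2-1-\log\mu_2)-o(d)\}$. This exceeds $8\varepsilon$, because $\mu_2-1-\log\mu_2<4\tau$. So $S_j$ contains at least half of $T$, and (B.3) follows.

(4) *Counting.* We combine (B.2) and (B.3) with $d!\sum_j\#S_j\le(n+d)^d=e^{o(d)}n^d$. The result is
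$$\frac\rho2\le d!\sum_j\mathrm{vol}(C_j)\le e^{o(d)}\Big(\frac{nr}{\mu_2d}\Big)^{d/2}=e^{o(d)}\rho\Big(\frac{\mu_1}{\mu_2}\Big)^{d/2},$$
which is impossible for large $d$. □

### B.2 The upper bound

Let $\mu(\tau)\le2$. Fix $\mu>\mu(\tau)$ so close to $\mu(\tau)$ that $\limsup\mu\rho^{2/d}<1$. Fix $\gamma>0$ with $\mu':=\mu e^{-2\gamma}>\mu(\tau)$. Define $N$, $\kappa$ and $a$ by
$$\frac n{n+N}=\mu\rho^{2/d},\qquad\kappa=\frac nN,\qquad a=\frac N{n+N}.$$
Then $\kappa$ is bounded, $a$ is bounded away from $0$, and $\kappa\to0$ if $\tau>0$. Put
$$\eta=\max\{1/d,\sqrt{d/n}\},\qquad m=\min\{n,N\}\,\eta/(d+1).$$
Then $m\to\infty$ and $\lambda(\Delta_\eta)=e^{-o(d)}$.

(1) *The estimator.* Draw a Poisson point process on $\Delta_{\eta/2}$ with intensity
$$\nu(du)=\rho e^{\gamma d}\Big(\frac N{2\pi e}\Big)^{d/2}\frac{du}{w(u)}.$$
Let $\hat u$ be a point of the process which minimizes $K(\bar X,\cdot)$, or the centre of $\Delta$ if there is no point. Set
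$$\delta(X)=(1-a)\bar X+a\hat u .$$

Fix $\theta\in\Delta_\eta$. For large $d$ the set $\mathcal E_N(\theta)$ lies in $\Delta_{\eta/2}$, and $w(u)=e^{o(d)}w(\theta)$ on it. By Lemma A.4(a), it has a subset of $\nu$-measure exactly $\rho_1:=\rho e^{\gamma d/2}\le1$. With probability at least $\rho_1/e$, this subset contains exactly one point $u$ of the process.

We condition on this event and on $u$. The other points form a Poisson process with intensity at most $\nu$, independent of $X$. The estimates below are uniform in $\theta$ and $u$.

(2) *The risk when $u$ is identified.* For $\delta^\circ=(1-a)\bar X+au$ we have
$$E_\theta L_{sq}(\delta^\circ,\theta)\le(1-a)^2\frac dn+a^2\frac dN=\frac d{n+N}.$$
The variables $x_i=\delta_i^\circ/\theta_i-1$ are at least $a/2-1$. Hence
$$2L_{KL}(\delta^\circ,\theta)=2\sum_i\theta_i\big(x_i-\log(1+x_i)\big)\le L_{sq}(\delta^\circ,\theta)+C\sum_i\theta_i|x_i|^3 .$$
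Since $E_\theta|\bar X_i/\theta_i-1|^3\le C(n\theta_i)^{-3/2}$, the last sum has expectation at most
$$C\Big\{(1-a)^3m^{-1/2}\frac dn+a^3m^{-1/4}\frac dN\Big\}.$$
For both losses, therefore,
$$R(\delta^\circ,\theta)\le(1+o(1))\frac d{n+N}.\tag{B.4}$$

(3) *The probability of a wrong identification.* Put $Z=nK(\bar X,u)$ and $z_0=\mu'(1+\kappa)d/2$. By Lemma A.2(b), given $X$, the expected number of other points $u'$ with $nK(\bar X,u')\le Z$ is at most
$$\sqrt2\,\rho e^{\gamma d}\Big(\frac{2NZ}{dn}\Big)^{d/2}=\sqrt2\,(Z/z_0)^{d/2}.$$
For $0<\zeta\le1$ we have $\min\{1,y^{d/2}\}\le e^{\zeta d(y-1)/2}$. Thus
$$P(\hat u\ne u)\le\sqrt2\,e^{-\zeta d/2}E_\theta e^{tZ},\qquad t=\frac\zeta{\mu'(1+\kappa)}.\tag{B.5}$$

Decompose $Z=Z_0+nK(\theta,u)+W$, where $W=\sum_i(X_i-n\theta_i)\log(\theta_i/u_i)$. As $u\in\mathcal E_N(\theta)$, we have $nK(\theta,u)\le(1+o(1))\kappa d/2$. The variable $W$ is a sum of $n$ independent centred terms of size $o(1)$, with total variance at most $(1+o(1))\kappa d$. Hence $\log E_\theta e^{yW}\le y^2\kappa d$ for bounded $y$ and large $d$.

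If $\tau=0$, the Cauchy–Schwarz inequality and Lemma A.4(b) give, for small $\zeta$,
$$\log E_\theta e^{tZ}\le d\Big\{\frac{t(1+\kappa)}2+Ct^2\Big\}+o(d)\le d\Big\{\frac\zeta{2\mu'}+C\zeta^2\Big\}+o(d).$$
Since $\mu'>1$, the bound (B.5) is exponentially small in $d$ for a small fixed $\zeta$.

If $\tau>0$, take $\zeta=\mu(\tau)-1$. This is allowed because $\mu(\tau)\le2$. As $\kappa\to0$, Lemma A.4(b) and Hölder's inequality, with exponent close to $1$ on the factor $e^{tZ_0}$, give
$$\log E_\theta e^{tZ}\le-\frac d2\log(1-\zeta/\mu')+o(d).$$
Moreover,
$$\zeta+\log(1-\zeta/\mu')>\zeta+\log(1-\zeta/\mu(\tau))=4\tau .$$

In both cases there is a constant $c_1>0$ such that, for large $d$,
$$P(\hat u\ne u)\le e^{-(2\tau+c_1)d}.\tag{B.6}$$

(4) *The cost of a wrong identification.* All coordinates of $\theta$ and $\delta$ are at least $c/d^2$, and $K(\bar X,\hat u)\le Z/n$. By (2.1),
$$L(\delta,\theta)\le Cd^2\|\delta-\theta\|^2\le Cd^2(Z_0+Z)/n .$$
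The exponential moment bounds in step (3) show that every fixed $L^p$-norm of $Z_0+Z$ is $O(d)$. Hölder's inequality with a large $p$ and (B.6) yield
$$E[L(\delta,\theta);\hat u\ne u]\le\frac{Cd^3}n\,e^{-(2\tau+c_1/2)d}=o\Big(\frac d{n+N}\Big).\tag{B.7}$$
The expectation refers to both $X$ and the other points of the process.

(5) *The parameter set.* For a realization of the process, let $\Theta$ be the open set of interior points of $\Delta$ at which
$$R(\delta,\theta)<(1+\gamma)\frac d{n+N}.$$
By (B.4), (B.7) and Markov's inequality, the point fixed in step (1) belongs to $\Theta$ with conditional probability at least $1/2$. Its unconditional probability of belonging to $\Theta$ is thus at least $\rho_1/(2e)$. By Fubini's theorem,
$$E\lambda(\Theta)\ge\lambda(\Delta_\eta)\frac{\rho_1}{2e}\ge\rho$$
for large $d$. Some realization therefore has $\lambda(\Theta)\ge\rho$, and
$$r_n^*(\rho)\le(1+\gamma)\,\mu\,\frac dn\,\rho^{2/d}.$$
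Letting $\mu\downarrow\mu(\tau)$ and $\gamma\downarrow0$ completes the proof. □
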